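# Lower Bounds for Pseudoconvex Minimization under Few Linear Constraints

Claude

*Autonomous unpublished manuscript*

For every γ > 0 and arbitrarily large d, a polytope in the unit ball of ℝ^d is constructed from O_γ(d) linear constraints. On it, minimizing a strictly pseudoconvex function to accuracy d^{−γ} requires more than d/80 evaluations in the worst case, although the gradient is 1-Lipschitz on the polytope. The bound holds for every method, even a randomized one with exact line searches. The center of gravity method attains it within a logarithmic factor. A second family of polytopes, with at most m constraints, requires m^{1/2−o(1)} evaluations at one fixed accuracy. Both families come from error-correcting codes.

## 1. Introduction

Sreedharan [19] gave a convergent algorithm for minimizing a finite maximum of functions that are pseudoconvex on a polyhedron. This paper asks how good a convergence estimate can be for that problem, whatever algorithm is used. We take the feasible set to be a polytope in the unit ball, given by m constraints, and the gradients to be 1-Lipschitz on it.

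For convex maximands, O(ε^{−1/2}) evaluations give accuracy ε, regardless of the dimension and of m [16, Section 2.3]. Estimates free of these two numbers are also known beyond convexity. Nesterov [15] and Kiwiel [9] obtained O(ε^{−2}) for quasiconvex functions; see Hazan, Levy, and Shalev-Shwartz [6] for extensions. Martínez-Rubio [13] obtained an accelerated estimate for functions that are smooth and quasar-convex on the feasible set alone.

The quasiconvex estimates, however, use a full ball of nearly optimal points, and a ball about a constrained minimizer may lie almost entirely outside the feasible set. In [19] pseudoconvexity is assumed only on the feasible set. We show that the difference is essential, even when the constraints are few and sparse.

* For each fixed γ > 0, accuracy m^{−γ} can require a number of evaluations proportional to m (Theorem 7.3). This is sharp within a factor of order log m. Hence no method has an estimate O(m^a ε^{−b}) with a < 1, however large b may be.
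* The fixed accuracy 10^{−5} can require m^{1/2−o(1)} evaluations, and an accuracy m^{−O(1/log log m)} can require m^{1−o(1)} (Theorem 7.4).

One maximand suffices. The earlier lower bounds known to us, for convex functions [14] and for quasar-convex functions with a fixed parameter [7], are at most a fixed power of 1/ε in this Euclidean setting. Ours exceed every such power.

The polytopes are relaxations of Tanner's codes [18, 20], of the kind used in linear programming decoding by Feldman, Wainwright, and Karger [4] and by Feldman and Stein [3]. The estimate we need for them concerns what [4] calls the max-fractional weight. Kelley and Sridhara [8] give related eigenvalue bounds. The device of disclosing a hidden string a few signs at a time is due to Nemirovsky and Yudin [14] and to Braun, Guzmán, and Pokutta [1]. Our contribution is to show that the corners of these polytopes can conceal the minimizer of a smooth pseudoconvex function.

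## 2. Problem

Let

$$X=\{x\in\mathbb R^d \mid a_i\cdot x\le b_i,\ i=1,\dots,m\}$$

be nonempty and contained in the Euclidean unit ball. A differentiable function g is *pseudoconvex on X* if

$$x,y\in X,\quad \nabla g(x)\cdot(y-x)\ge0\quad\Longrightarrow\quad g(y)\ge g(x).$$

It is *strictly pseudoconvex on X* if the last inequality is strict whenever y ≠ x. Call g ∈ C¹(ℝ^d) *admissible* if it is pseudoconvex on X and

$$|\nabla g(x)-\nabla g(y)|\le|x-y|,\qquad x,y\in X.$$

Given admissible f₁, …, f_r, the problem is

$$\text{minimize } f(x)=\max_j f_j(x)\quad\text{subject to } x\in X. \tag{P}$$

Its optimal value is denoted by f\*. An *ε-solution* is a point x ∈ X with f(x) ≤ f\* + ε. For a ball of radius R and a Lipschitz constant L, one replaces ε by ε/(LR²).

A *method* knows X and ε, may use random numbers, and may compute without limit. It learns about the maximands through *calls*. In one call it names a line in ℝ^d and receives the values and all existing derivatives of every f_j at every point of that line. Finally it returns a point of X.

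Thus a call includes both an ordinary evaluation and an exact line search. In particular, n iterations of Algorithm 4.1 of [19] can be carried out with n + 1 calls.

Let T(m, ε) be the least n with the following property. For every such X with at most m constraints, in any dimension, some method making at most n calls returns an ε-solution of each problem (P) on X with probability at least 1/2.

## 3. Notation

We write Ω = {−1, 1}^k. A polytope X in the unit ball is *(k, ρ)-rigid* if there are affine functions ξ₁, …, ξ_k and points z_ω ∈ X, ω ∈ Ω, such that

$$x\in X,\quad |x-z_\omega|\le\rho\quad\Longrightarrow\quad \omega_t\,\xi_t(x)\ge\tfrac12,\qquad t=1,\dots,k. \tag{3.1}$$

It follows at once that

$$|z_\omega-z_{\omega'}|>\rho\qquad\text{for }\omega\ne\omega'. \tag{3.2}$$

The cube inscribed in the unit ball of ℝ^k is rigid with ρ = 1/(2√k). We shall need much larger values of ρ.

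We use the regularized maximum (see [2, Chapter I])

$$M(t_0,\dots,t_{k+1})=\mathbb E\max_i\,(t_i+U_i),$$

where the U_i are independent and have a common even C^∞ density supported in [−1, 1]. The function M is C^∞, convex, and nondecreasing in each variable, and M ≥ max t_i. Adding a number to every variable adds that number to M. If t_i + 2 < t_j for some j, the index i may be omitted from the maximum. When only one index j remains, M = t_j.

Fix a nondecreasing C^∞ function χ that equals 0 on (−∞, 0] and 1 on [1, ∞), with |χ′| ≤ 3 and |χ″| ≤ 6. One is obtained by mollifying the symmetric piecewise quadratic C¹ ramp on [0.05, 0.95].

## 4. Construction

We describe two families of polytopes, and then the objective functions attached to any rigid polytope.

### 4.1. Polytopes from expander graphs

Let D ≥ 64 be a power of 2. Write binary words with the symbols ±1, so that a parity check requires a product of coordinates to equal 1. Choose a code C ⊂ {−1, 1}^D such that:

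(a) C is defined by D/4 parity checks;

(b) distinct words of C differ in at least D/32 places;

(c) Q = conv C contains [−1/D, 1/D]^D.

Such a code exists by Lemma 5.1.

Marcus, Spielman, and Srivastava [12] proved that for every D ≥ 3 and every ν there is a D-regular bipartite multigraph, with ν vertices on each side, whose adjacency eigenvalues other than the trivial pair ±D have modulus at most 2√(D−1). Take such a graph. Index the coordinates of ℝ^d, d = νD, by its edges, and order the edges at each vertex. For y ∈ ℝ^d let y|_v ∈ ℝ^D list the coordinates at the vertex v. Put

$$Y=\{y \mid y|_v\in Q\text{ for every vertex }v\},\qquad X=Y/\sqrt d. \tag{4.1.1}$$

Then

$$[-1/D,1/D]^d\subset Y\subset[-1,1]^d. \tag{4.1.2}$$

If Q has φ facets, then X is given by 2φd/D inequalities, each involving at most D variables.

### 4.2. Polytopes from polynomials

Let p, h ≥ 2 be integers and let q ≥ 2h be a prime. A *row* of 𝔽_q^p is a set obtained by fixing all coordinates but one. There are pq^{p−1} rows.

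Introduce a variable w(S, g) for each row S and each polynomial g of degree less than h in the free coordinate of S. Impose

$$w(S,g)\ge0,\qquad \sum_g w(S,g)=1. \tag{4.2.1}$$

For every u ∈ 𝔽_q^p and c ∈ 𝔽_q, require also that

$$y(u,c)=\sum_{g:\ g(u)=c}w(S,g) \tag{4.2.2}$$

have the same value for all rows S through u.

Let X be the set of the resulting vectors w/√(pq^{p−1}). It lies in the unit ball. Identify its affine hull isometrically with ℝ^d, taking as origin the point of least norm in that hull. Then X still lies in the unit ball and is given by pq^{p+h−1} inequalities.

### 4.3. The objective functions

Let X be (k, ρ)-rigid. Choose A ≥ 2 so that

$$|x|^2+1+4|\xi_t(x)|\le A(1+|x|^2)$$

for all x and t, and put B = 20A. For ω ∈ Ω define

$$\begin{aligned}
g_0(x)&=B^{k+1}(|x|^2-5),\\
g_t(x)&=|x|^2+B^{k+1-t}\bigl(1-4\omega_t\xi_t(x)\bigr),\qquad 1\le t\le k,\\
g_{k+1}(x)&=|x-z_\omega|^2,\\
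\Psi_\omega(x)&=M\bigl(g_0(x),\dots,g_{k+1}(x)\bigr).
\end{aligned}$$

Put σ = ρ/3 and η = σ²/60 = ρ²/540. Choose δ > 0 so that δ‖∇²Ψ_ω(x)‖ ≤ 1/2 for all x and ω. This is possible because Ω is finite and, by Lemma 6.1, each Ψ_ω is quadratic outside a compact set. Finally let

$$\begin{aligned}
F_\omega(x)&=\eta\,\chi\bigl(\Psi_\omega(x)/\sigma^2\bigr)+\delta\Psi_\omega(x),\\
G_\omega(x)&=\eta\,\chi\bigl(|x-z_\omega|^2/\sigma^2\bigr)+\delta\Psi_\omega(x),\\
H_\omega(x)&=\eta+\delta\Psi_\omega(x).
\end{aligned}$$

**4.4.** We shall see that F_ω and G_ω agree near X. The first is strictly pseudoconvex on all of ℝ^d, and the second has a 1-Lipschitz gradient on all of ℝ^d. The lower bounds hold for both families. So it does not help to extend either one of the two conditions of admissibility to the whole space. The function H_ω is used only for comparison.

## 5. Rigidity of the Polytopes

In both families, the deviation of a feasible point from a codeword satisfies a local mean value inequality. Iterating this inequality bounds the largest deviation in terms of the average one.

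**5.1 LEMMA.** *A code with properties* (a)–(c) *of* 4.1 *exists.*

*Proof.* Choose a (D/4) × D matrix over 𝔽₂ uniformly at random. The binary entropy of 1/32 is less than 0.21, so at most 2^{0.21D} vectors have weight at most D/32. The probability that a nonzero one lies in the kernel is at most 2^{−0.04D} < 1/4. The probability that the row space contains a vector of weight 1 or 2 is at most 2^{D/4}D²2^{−D} < 1/4.

Take a matrix for which neither event occurs, and let C be its kernel, written with signs. Then (a) and (b) hold. The characters c_i and c_ic_j, i ≠ j, are nontrivial on C and so have mean zero on C. If Σ|y_i| ≤ 1, the weights (1 + y·c)/|C|, c ∈ C, are therefore nonnegative, have sum 1, and have barycenter y. This proves (c). ∎

**5.2 LEMMA.** *In* 4.1, *let c ∈ {−1, 1}^d satisfy c|_v ∈ C for every v. Then for every y ∈ Y,*

$$\max_i|y_i-c_i|\le 2^{12}\,d^{\,15/\log_2D}\;\frac{|y-c|}{\sqrt d}. \tag{5.2.1}$$

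*Proof.* Put e_i = |y_i − c_i| = 1 − c_iy_i. Let E(v) be the mean of e_i over the edges at v. Let ē be the mean of e_i over all edges, which is also the mean of E over all 2ν vertices.

Write y|_v as a convex combination of words of C, and let π be the total weight of the words other than c|_v. Then e_i ≤ 2π for each edge i at v, while E(v) ≥ 2π/32 by (b). Hence

$$e_i\le32\,E(v)\qquad\text{for either endpoint }v\text{ of }i. \tag{5.2.2}$$

Let P be the adjacency matrix divided by D. Average (5.2.2) over the edges at a vertex, using the opposite endpoint of each edge. This gives E ≤ 32PE coordinatewise. Since P has nonnegative entries, E ≤ 32^s P^sE for every s.

The nontrivial eigenvalues of P have modulus at most 2/√D ≤ D^{−1/3}. The two trivial unit eigenvectors have entries ±(2ν)^{−1/2}. Thus every entry of P^s is at most 1/ν + D^{−s/3}. For s = ⌈3 log₂ν / log₂D⌉ this is at most 2/ν. It follows that E(v) ≤ 4·32^s ē for all v, and by (5.2.2),

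$$e_i\le4\cdot32^{s+1}\,\bar e\le2^{12}\,\nu^{15/\log_2D}\,\bar e.$$

The Cauchy–Schwarz inequality gives ē ≤ |y − c|/√d, and (5.2.1) follows. ∎

**5.3 COROLLARY.** *The polytope of* 4.1 *is (k, ρ)-rigid with k ≥ d/2 and ρ = 2^{−13}d^{−15/log₂D}.*

*Proof.* The words c of Lemma 5.2 are defined by 2ν·D/4 = d/2 parity checks. They form a linear code of dimension k ≥ d/2. Hence there are k coordinates i₁, …, i_k on which each ω ∈ Ω is realized by exactly one word c^ω.

Put z_ω = c^ω/√d and ξ_t(x) = √d·x_{i_t}. If x ∈ X and |x − z_ω| ≤ ρ, then (5.2.1) gives |ξ_t(x) − ω_t| ≤ 1/2. This implies (3.1). ∎

**5.4 LEMMA.** *The polytope of* 4.2 *is (h^p, ρ)-rigid whenever 0 < ρ ≤ 4^{−1−hp/q}.*

*Proof.* Let K = {0, …, h−1}^p ⊂ 𝔽_q^p, and index the signs ω by K. Since q is odd, 1 and −1 are distinct in 𝔽_q. By interpolation there is a polynomial Φ_ω, of degree less than h in each variable, with Φ_ω(u) = ω_u for u ∈ K. Let z_ω ∈ X be the point that gives weight 1 to the restriction of Φ_ω on each row. Put

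$$\xi_u=y(u,1)-y(u,-1),\qquad u\in K.$$

For a point x ∈ X with variables w and y, define

$$e(u)=1-y\bigl(u,\Phi_\omega(u)\bigr),\qquad \pi(S)=1-w\bigl(S,\Phi_\omega|_S\bigr).$$

Clearly e(u) ≤ π(S) for u ∈ S. Distinct polynomials of degree less than h agree at fewer than h points, so the mean of e over S is at least (1 − h/q)π(S). Therefore

$$e(u)\le(1-h/q)^{-1}\,\frac1q\sum_{v\in S}e(v),\qquad u\in S. \tag{5.4.1}$$

Apply (5.4.1) in the p coordinate directions in turn, and use 1 − t ≥ 4^{−t} for 0 ≤ t ≤ 1/2. We obtain e(u) ≤ 4^{hp/q}ē, where ē is the mean of e over 𝔽_q^p.

The rows of each direction partition 𝔽_q^p. So ē is at most the mean of π over all rows, which is at most |x − z_ω| by the Cauchy–Schwarz inequality. If |x − z_ω| ≤ ρ, then e(u) ≤ 1/4 for all u. Hence ω_uξ_u(x) ≥ 1 − 2e(u) ≥ 1/2 for u ∈ K. ∎

## 6. Admissibility of the Objective Functions

Throughout this section X is (k, ρ)-rigid, and the notation is that of 4.3.

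**6.1 LEMMA.** *The function Ψ_ω is C^∞ and strictly convex, and Ψ_ω(x) ≥ |x − z_ω|². Moreover:*

(i) *If |x| ≥ 3, then Ψ_ω = g₀ near x.*

(ii) *If ω_tξ_t(x) ≤ 0, then the germ of Ψ_ω at x depends only on ω₁, …, ω_t.*

(iii) *If x ∈ X and |x − z_ω| ≤ ρ, then Ψ_ω = g_{k+1} near x.*

*Proof.* Each g_i − |x|² is convex. By the properties of M, so is Ψ_ω − |x|². Smoothness and the inequality Ψ_ω ≥ g_{k+1} also follow from those properties. The choice of A gives

$$g_s(x)\le AB^{k+1-s}(1+|x|^2),\qquad1\le s\le k+1. \tag{6.1.1}$$

If |x| ≥ 3, then |x|² − 5 ≥ (2/5)(1 + |x|²), so g₀(x) ≥ 8AB^k(1 + |x|²). By (6.1.1) this exceeds every other g_s(x) by more than 2. These strict inequalities persist near x, which proves (i).

In (ii) we may therefore suppose that |x| < 3. Then g_t(x) ≥ 20AB^{k−t}, whereas g_s(x) ≤ 10AB^{k−t} for s > t. So all indices s > t may be omitted near x. The remaining functions involve only ω₁, …, ω_t.

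In (iii), the inequality |x| ≤ 1 and (3.1) give g₀(x) ≤ −4B^{k+1} and g_t(x) ≤ 1 − B for 1 ≤ t ≤ k. Since g_{k+1} ≥ 0, every index except k + 1 may be omitted near x. ∎

**6.2 LEMMA.** *The functions F_ω, G_ω, H_ω coincide where |x − z_ω| > σ, and are at least η there. The functions F_ω and G_ω coincide near X. Both are C^∞, admissible, and strictly pseudoconvex on X, with minimum value 0 attained at z_ω. They have the global properties stated in* 4.4.

*Proof.* If |x − z_ω| > σ, then Ψ_ω(x) > σ², and both occurrences of χ equal 1. This proves the first assertion. Near each of the remaining points of X, Lemma 6.1(iii) gives F_ω = G_ω. Both functions are nonnegative, and both vanish at z_ω.

The function F_ω is Ψ_ω followed by a smooth function whose derivative is at least δ. Thus ∇F_ω(x)·(y − x) ≥ 0 implies ∇Ψ_ω(x)·(y − x) ≥ 0. For y ≠ x, strict convexity then gives Ψ_ω(y) > Ψ_ω(x), and so F_ω(y) > F_ω(x). Hence F_ω is strictly pseudoconvex on ℝ^d.

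With v = (x − z_ω)/σ, the Hessian of the first term of G_ω is

$$\frac{\eta}{\sigma^2}\Bigl(2\chi'(|v|^2)\,I+4\chi''(|v|^2)\,vv^{\mathsf T}\Bigr).$$

It vanishes for |v| ≥ 1, and otherwise has norm at most 30η/σ² = 1/2. By the choice of δ, the gradient of G_ω is 1-Lipschitz on ℝ^d.

Since the two functions agree near X, each has both properties on X. ∎

## 7. The Lower Bounds

We first show that a method working on H_ω is unlikely to come near z_ω. In that event it cannot distinguish H_ω from F_ω or G_ω.

**7.1 LEMMA.** *Let X be (k, ρ)-rigid, with k ≥ 100 and 2^{−k/4} ≤ ρ ≤ 1, and let n ≤ k/40. Suppose that lines Λ₁, …, Λ_{n+1} are chosen by a deterministic rule, each from the replies given by H_ω on the earlier lines. If ω is uniform on Ω, the probability that some Λ_s meets the ball |x − z_ω| ≤ σ is at most 1/4.*

*Proof.* We define integers 0 = i₀ ≤ i₁ ≤ … ≤ i_n ≤ k. Given i = i_{s−1}, let i_s be the least i′ with i < i′ ≤ k such that

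$$\text{every }x\in\Lambda_s\text{ has }\ \omega_t\xi_t(x)\le0\ \text{ for some }t\text{ with }i<t\le i'.$$

If there is no such i′, put i_s = k.

By Lemma 6.1(ii), the reply on Λ_s is determined by the first i_s signs. Induction on s now shows that any ω′ agreeing with ω in the first i_s places produces the same numbers i₁, …, i_s and the same lines Λ₁, …, Λ_{s+1}. Consequently, given i_s and the first i_s signs, the line Λ_{s+1} is fixed and the remaining signs are independent and uniform.

Condition in this way on i = i_{s−1} and the first i signs. If i_s > i + j, then some x ∈ Λ_s has ω_tξ_t(x) > 0 for all i < t ≤ i + j. On a line, j affine functions realize at most j + 1 patterns of nonzero signs. So this event has conditional probability at most (j + 1)2^{−j}, and

$$\mathbb E\,(i_s-i_{s-1})\le\sum_{j\ge0}(j+1)2^{-j}=4.$$

Markov's inequality gives

$$\Pr(i_n>k/2)\le 8n/k\le1/5. \tag{7.1.1}$$

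Next consider the points z_ω within distance σ of a fixed line. By (3.2), their projections on the line are more than ρ − 2σ = σ apart. The projections lie in an interval of length 2. So there are at most 2/σ + 1 ≤ 7·2^{k/4} such points.

If i_{s−1} ≤ k/2, then at least 2^{k/2} equally likely values of ω remain when Λ_s is chosen. Hence

$$\Pr\bigl(i_{s-1}\le k/2\text{ and }\Lambda_s\text{ meets the ball}\bigr)\le7\cdot2^{-k/4}. \tag{7.1.2}$$

Add (7.1.1) and the n + 1 ≤ k inequalities (7.1.2). The total is at most 1/5 + 7k·2^{−k/4}, which is less than 1/4 for k ≥ 100. ∎

**7.2 LEMMA.** *Let X, k, ρ be as in Lemma* 7.1, *and let ε ≤ ρ²/600. For every method making at most k/40 calls there is an ω for which it returns an ε-solution for F_ω with probability at most 1/4. The same holds for the family G_ω.*

*Proof.* Fix the random numbers of the method and run it on H_ω, stopping it after at most n = ⌊k/40⌋ calls. If its rules do not cover some sequence of replies, complete them arbitrarily. Add arbitrary lines to make n in all, and let Λ_{n+1} be a line through the returned point.

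By Lemma 7.1, for at least three quarters of the ω all these lines miss the ball |x − z_ω| ≤ σ. For such ω, Lemma 6.2 and induction on the calls show that the runs on F_ω, G_ω, and H_ω are identical. The returned point then has value at least η = ρ²/540 > ε, while the optimal value is 0.

Averaging over the random numbers shows that the mean probability of success over Ω is at most 1/4. Some ω therefore has the stated property. ∎

**7.3 THEOREM.** *For every γ > 0 there are integers D and C₀ such that, for every sufficiently large multiple d of D, some polytope X in the unit ball of ℝ^d has the following properties.*

(i) *X is given by at most C₀d inequalities, each involving at most D variables.*

(ii) *X lies between two concentric cubes whose sides are in the ratio D.*

(iii) *For every method making at most d/80 calls there is a problem* (P) *on X, with r = 1, for which it returns a d^{−γ}-solution with probability at most 1/4.*

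*The objective in* (iii) *is C^∞ and strictly pseudoconvex on X. It may be required in addition either to be strictly pseudoconvex on ℝ^d, or to have a 1-Lipschitz gradient on ℝ^d.*

*Proof.* Choose a power of two D ≥ 64 with 30/log₂D < γ, and take the polytope of 4.1. Properties (i) and (ii) were noted there.

By Corollary 5.3, X is rigid with k ≥ d/2 and ρ = 2^{−13}d^{−15/log₂D}. For large d we have k ≥ 100, ρ ≥ 2^{−k/4}, and d^{−γ} ≤ ρ²/600. Lemmas 7.2 and 6.2 complete the proof. ∎

**7.4 THEOREM.** *Fix β ∈ [0, 1], and put*

$$\varepsilon_m=10^{-4}\cdot4^{-(2\ln m/\ln\ln m)^{\beta}}.$$

*Then, as m → ∞,*

$$T(m,\varepsilon_m)\ge m^{1/(2-\beta)-o(1)}.$$

*The bound is realized by objectives of the kind described in Theorem* 7.3. *In particular, β = 0 gives T(m, 10^{−5}) ≥ m^{1/2−o(1)}, and β = 1 gives m^{1−o(1)} calls at an accuracy m^{−O(1/log log m)}.*

*Proof.* In 4.2 take h = ⌈p/ln p⌉. By Bertrand's postulate there is a prime q with

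$$2hp^{1-\beta}\le q\le4hp^{1-\beta}.$$

The number of constraints is at most m_p = p(4hp^{1−β})^{p+h}, and

$$\ln m_p=(2-\beta+o(1))\,p\ln p.$$

Given m, choose the largest p with m_p ≤ m. Since m < m_{p+1}, we have ln m = (2 − β + o(1)) p ln p. Thus p ≤ 2 ln m/ln ln m for large m, and

$$k=h^p=\exp\bigl((1+o(1))\,p\ln p\bigr)=m^{1/(2-\beta)+o(1)}.$$

Since hp/q ≤ p^β/2, Lemma 5.4 shows that the polytope is (k, ρ)-rigid with ρ = 2^{−p^β}/4. For large m we have k ≥ 100, ρ ≥ 2^{−k/4}, and

$$\rho^2/600=4^{-p^\beta}/9600\ge\varepsilon_m.$$

Lemma 7.2 gives T(m, ε_m) > k/40. ∎

For comparison we record the estimate supplied by the center of gravity method of Levin [10] and Newman [17]. One preliminary evaluation makes a bound on the size of the gradients unnecessary. A similar localization appears in [11, Proposition E.12].

**7.5 LEMMA.** *For 0 < ε ≤ 1, a deterministic method finds an ε-solution of* (P) *from the values and gradients of the maximands at no more than 4d ln(10/ε) points of X.*

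*Proof.* Evaluate at some x₀ ∈ X, and let

$$\mu(x)=\max_j\{f_j(x_0)+\nabla f_j(x_0)\cdot(x-x_0)\}.$$

Since X has diameter at most 2, we have |f − μ| ≤ 2 on X. Hence the convex set

$$S_0=\{x\in X\mid \mu(x)\le\min_X\mu+4\}$$

contains a minimizer x\*, and f ≤ f\* + 8 on S₀.

The function f + |x|²/2 is convex on X. So for x ∈ S₀ and 0 ≤ α ≤ 1,

$$f\bigl(x^*+\alpha(x-x^*)\bigr)\le f^*+8\alpha+2\alpha(1-\alpha)\le f^*+10\alpha.$$

Thus S\* = x\* + (ε/10)(S₀ − x\*) consists of ε-solutions.

If S₀ is a point, we are done. Otherwise take volumes in its affine hull. At step s evaluate at the centroid x_s of S_{s−1}, choose j with f_j(x_s) = f(x_s), and put

$$S_s=\{x\in S_{s-1}\mid\nabla f_j(x_s)\cdot(x-x_s)\le0\}.$$

Suppose that none of x₁, …, x_n is an ε-solution. At each step, every x ∈ S\* has f_j(x) < f_j(x_s), so pseudoconvexity gives ∇f_j(x_s)·(x − x_s) < 0. Each cut is therefore proper and retains S\*.

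By Grünbaum's theorem [5], a half-space whose boundary passes through the centroid of a convex body contains at most the fraction 1 − 1/e of its volume. Consequently (ε/10)^d ≤ (1 − 1/e)^n, and n ≤ 2.2d ln(10/ε). The best point found is thus an ε-solution after at most 2.2d ln(10/ε) + 2 ≤ 4d ln(10/ε) evaluations. ∎

**7.6 COROLLARY.** *For each γ > 0 there is c_γ > 0 such that, for all sufficiently large m,*

$$c_\gamma\,m\le T(m,m^{-\gamma})\le4m\ln(10m^{\gamma}).$$

*No estimate T(m, ε) = O(m^a ε^{−b}) with a < 1 and b ≥ 0 holds uniformly in m and 0 < ε ≤ 1.*

*Proof.* A nonempty bounded polyhedron in ℝ^d needs more than d inequalities, so Lemma 7.5 gives the upper bound. For the lower bound, apply Theorem 7.3 with the largest multiple d of D such that C₀d ≤ m, and note that m^{−γ} ≤ d^{−γ}. The last assertion follows on choosing γ so that a + bγ < 1. ∎

**7.7.** Two gaps remain. We do not know whether the logarithm in Corollary 7.6 is necessary. At a fixed accuracy ε ≤ 10^{−5}, our results place T(m, ε) between m^{1/2−o(1)} and O(m), and they do not determine the exponent.
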